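\documentclass[preprint,authoryear,10pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\newcommand{\ep}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{The excess of the discrete Poincar\'e constant over the variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the amount by which the Poincar\'e constant of a non--negative,
integer--valued random variable exceeds its variance. Under a negative
dependence condition, stated through zero--biasing and the likelihood ratio
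order, this excess is less than $2$, and we find the best possible bound for
each value of the variance. The condition holds for sums of independent or
strongly Rayleigh indicators, for some urn and spacing counts, and for
underdispersed Conway--Maxwell--Poisson laws. With no dependence assumption,
we show that the largest total variation distance from the translated Poisson
family allowed by an excess of at most $\eps$ is asymptotic to
$1/(\sqrt{8\pi e}\,\log(1/\eps))$ as $\eps\to0$.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $W$ take values in $\Z^+=\{0,1,\ldots\}$, with mass function $P$, mean
$\lambda$ and variance $\sigma^2\in(0,\infty)$, and write
$\Delta g(k)=g(k+1)-g(k)$. The Poincar\'e constant $R_W$ is the least $R$ such
that
\begin{equation}\label{eq:poin}
\var g(W)\leq R\,\ep[\Delta g(W)^2]\qquad\text{whenever }\ep[g(W)^2]<\infty\,.
\end{equation}
By Fatou's lemma applied to $g(\cdot\wedge N)$, it is enough to check
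\eqref{eq:poin} for eventually constant $g$. The constant is unchanged by
integer shifts. It is infinite unless the support of $W$ is an interval of
integers, which we assume from now on. The choice $g(k)=k$ shows that the
\emph{excess}
$$
\delta_W=R_W-\sigma^2
$$
is non--negative. It vanishes exactly for translated Poisson laws
\citep{prakasa}.

\citet{dj} proved that $\sigma^2\leq R_W\leq\lambda$ under the negative
dependence condition $W^\star\leq_{st}W+1$, where $W^\star$ is the size--biased
version of $W$ and $\leq_{st}$ is the usual stochastic order. These bounds are
close in the Poisson regime, but for $\Bin(n,1/2)$ they are $n/4$ and $n/2$.
This leads us to ask what the excess measures. How large can it be under
negative dependence, and what does a small value say about $W$?

Our answer to the first part uses zero--biasing in place of size--biasing. Put
$$
Q(k)=\ep[(W-\lambda)I(W>k)]\,,\qquad k\in\Z\,.
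$$
These numbers are non--negative and sum to $\sigma^2$. The discrete
zero--biased variable $W^\circ$ of \citet{gx} has mass function $Q/\sigma^2$.
We write $X\leq_{lr}Y$ if the ratio of the mass function of $X$ to that of $Y$
is non--increasing. This implies $X\leq_{st}Y$.

\begin{theorem}\label{thm:two}
Suppose that
\begin{equation}\label{eq:lr}
W^\circ\leq_{lr}W\leq_{lr}W^\circ+1\,.
\end{equation}
Then
\begin{equation}\label{eq:two}
\sigma^2\leq R_W\leq\frac14\left(\sigma+\sqrt{\sigma^2+4}\right)^2<\sigma^2+2\,.
\end{equation}
For every $\sigma>0$, the supremum of $R_W$ over binomial laws of variance
$\sigma^2$, all of which satisfy \eqref{eq:lr}, equals
$\frac14(\sigma+\sqrt{\sigma^2+4})^2$. In particular, the constant $2$ cannot
be reduced.
\end{theorem}

We deduce this in Section~\ref{sec:proof} from a finer comparison,
Theorem~\ref{thm:comp}, in which every binomial law is a case of equality. In
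Section~\ref{sec:negdep} we verify \eqref{eq:lr} for sums of strongly Rayleigh
indicators (Corollary~\ref{cor:sr}) and under a local convexity condition on
$P$ (Corollary~\ref{cor:convex}). Condition \eqref{eq:lr} is stronger than
$W^\star\leq_{st}W+1$. Some strengthening is needed, since the excess is
unbounded even among ultra log--concave laws (Example~\ref{eg:ulc}).

Earlier upper bounds on $R_W$ include those of \citet{klaassen},
\citet{miclo}, \citet{johnson17}, \citet{dj18} and \citet{chenwang}. To our
knowledge, none of them gives a bounded excess for sums of independent
indicators. Section~\ref{sec:egs} contains comparisons and examples.

For the second part of the question we drop all dependence assumptions. Write
$d_{TV}(X,Y)=\sup_{A\subseteq\Z}|\pr(X\in A)-\pr(Y\in A)|$, and let
$$
D(W)=\inf_{m\in\Z,\ \mu\geq0}d_{TV}\big(W,\,m+\Po(\mu)\big)
$$
be the distance from $W$ to the translated Poisson family. Theorem~1.2 of
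\citet{dj} shows that $W$ is nearly Poisson when $R_W$ is close to both
$\sigma^2$ and $\lambda$. It does not say what follows from the first of these
conditions alone. In the continuous setting, a law whose Poincar\'e constant is
at most $1+\eps$ times its variance is within $O(\sqrt\eps)$ of a normal law
\citep{utev}. The discrete answer is quite different.

\begin{theorem}\label{thm:log}
As $\eps\to0$,
$$
\sup\{D(W):\delta_W\leq\eps\}\sim\frac{1}{\sqrt{8\pi e}\,\log(1/\eps)}\,.
$$
The same holds with the constraint $\delta_W\leq\eps\var(W)$ in place of
$\delta_W\leq\eps$.
\end{theorem}

The logarithm has an arithmetic cause. For a translated Poisson law,
$\lambda-\sigma^2$ is an integer. A failure of this property can cost as little
as about $e^{-\sigma^2}$ in the excess (Theorem~\ref{thm:quant} and
Example~\ref{eg:hyper}), while costing order $\sigma^{-2}$ in total variation.
We prove Theorem~\ref{thm:log} in Section~\ref{sec:pois}.

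\section{Negative dependence and zero--biasing}\label{sec:negdep}

On the support of $W$ define the Stein kernel $\tau=Q/P$, which is $\sigma^2$
times the $w$--function of \citet{cp}. For $f$ with bounded differences,
\begin{equation}\label{eq:stein}
\cov(W,f(W))=\ep[\tau(W)\Delta f(W)]\,,
\end{equation}
and in particular $\ep\tau(W)=\sigma^2$. Directly from the definition,
\begin{equation}\label{eq:rec}
Q(k-1)=Q(k)+(k-\lambda)P(k)\,,\qquad k\in\Z\,.
\end{equation}
Hence $Q(k-1)/P(k)=\tau(k)+k-\lambda$, and \eqref{eq:lr} is equivalent to
$$
-1\leq\Delta\tau\leq0\,.
$$
Inequalities for $\Delta\tau(k)$ are always understood to apply when $k$ and
$k+1$ both lie in the support.

Since $Q(k)=\lambda\{\pr(W^\star>k)-\pr(W>k)\}$, the condition
$W^\star\leq_{st}W+1$ says that $\tau\leq\lambda$. At the least point $k_0$ of
the support we have $\tau(k_0)=\lambda-k_0$, so \eqref{eq:lr} implies that
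condition.

We shall need two facts about Hoeffding's covariance kernel. Shift $W$ so that
its support is $\{0,\ldots,n\}$, where $n\leq\infty$. Let $F(k)=\pr(W\leq k)$
and $\bar F=1-F$. For $0\leq j,k<n$ put
$$
C(j,k)=\cov\big(I(W>j),I(W>k)\big)=F(j\wedge k)\bar F(j\vee k)>0\,.
$$
Then $\sum_jC(j,k)=Q(k)$, so that
$$
Mh(k)=\frac1{Q(k)}\sum_jC(j,k)h(j)
$$
defines an averaging operator. If $f(W)$ is integrable and $\Delta f$ is
eventually of one sign, the expansion $f(W)=f(0)+\sum_j\Delta f(j)I(W>j)$ gives
\begin{equation}\label{eq:M}
\cov\big(f(W),I(W>k)\big)=Q(k)\,M\Delta f(k)\,.
\end{equation}
Part (a) of the next lemma goes back to \citet{klaassen}.

\begin{lemma}\label{lem:M}
(a) $R_W\leq\sup\tau$. (b) The operator $M$ preserves the property of being
non--increasing, and that of being non--decreasing.
\end{lemma}
\begin{proof}
For eventually constant $g$, the symmetry and positivity of $C$ give
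$$
\var g(W)=\sum_{j,k}C(j,k)\Delta g(j)\Delta g(k)\leq\sum_kQ(k)\Delta g(k)^2\,,
$$
which proves (a). The ratio $C(j,k+1)/C(j,k)$ equals $\bar F(k+1)/\bar F(k)<1$
for $j\leq k$ and $F(k+1)/F(k)>1$ for $j>k$. So the laws $C(\cdot,k)/Q(k)$
increase with $k$ in the likelihood ratio order, which proves (b).
\end{proof}

\subsection{Convolutions and strongly Rayleigh indicators}

\begin{lemma}\label{lem:conv}
Let $0<p\leq1$. If $X$ and $Y$ are independent and each satisfies
$-p\leq\Delta\tau\leq0$, then so does $X+Y$.
\end{lemma}
\begin{proof}
By \eqref{eq:rec}, $P(k+1)/P(k)=\tau(k)/(\tau(k+1)+k+1-\lambda)$. Under the
hypothesis this is non--increasing, so $X$ and $Y$ are log--concave. For
independent log--concave variables, \citet{efron} proved that
$\ep[\phi(X,Y)\mid X+Y=k]$ is non--decreasing in $k$ whenever $\phi$ is
non--decreasing in each argument. By \eqref{eq:stein},
$$
\tau_{X+Y}(k)=\ep[\tau_X(X)+\tau_Y(Y)\mid X+Y=k]\,.
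$$
Apply Efron's theorem to $-\tau_X(x)-\tau_Y(y)$ and to
$\tau_X(x)+\tau_Y(y)+p(x+y)$.
\end{proof}

\begin{definition}
Indicators $X_1,\ldots,X_n$ are \emph{strongly Rayleigh} if
$\ep\prod_iz_i^{X_i}\neq0$ whenever all the $z_i$ have positive imaginary part.
\end{definition}

This notion is due to \citet{bbl}, who showed that it implies negative
association. Their examples include the edge indicators of a uniform spanning
tree. The generating function of a sum of such indicators has only real zeros,
as one sees by setting all the $z_i$ equal.

\begin{corollary}\label{cor:sr}
(a) If $W$ is a sum of independent indicators with means at most $p\leq1$, then
$\delta_W<2p^2$.

(b) If $W$ is bounded and every zero of $\ep z^W$ satisfies
$|\mathrm{Im}\,z|\leq-\mathrm{Re}\,z$, then \eqref{eq:lr} and \eqref{eq:two}
hold. This includes all sums of strongly Rayleigh indicators.
\end{corollary}
\begin{proof}
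An indicator with mean $p_i\in(0,1)$ has $\tau(k)=p_i(1-k)$. So (a) follows
from Lemma~\ref{lem:conv} and Theorem~\ref{thm:comp}.

For (b), factorize the generating function over the reals. This writes $W$ as
an independent sum of indicators and of variables on $\{0,1,2\}$ with
$P(1)^2\geq2P(0)P(2)$. For a variable of the second kind, $\tau(0)=\lambda$,
$\tau(2)=0$ and
$$
\tau(1)=\frac{P(2)\{2P(0)+P(1)\}}{P(1)}\leq P(1)+P(2)\leq\min(1,\lambda)\,.
$$
Also $\tau(1)\geq\max(0,\lambda-1)$, by \eqref{eq:rec} and $Q\geq0$. Thus
$-1\leq\Delta\tau\leq0$, and Lemma~\ref{lem:conv} applies.
\end{proof}

\subsection{Convex ratios}

The next criterion needs no representation of $W$ as a sum.

\begin{definition}
We say that $W$ has \emph{convex ratios} if $P(k-1)/P(k)$ and $P(k+1)/P(k)$
are both convex functions of $k$ on the support.
\end{definition}

After clearing denominators these are cubic inequalities, of the kind used for
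Bernoulli sums by \citet{hj}.

\begin{corollary}\label{cor:convex}
If $W$ has convex ratios, then \eqref{eq:lr} and \eqref{eq:two} hold.
\end{corollary}
\begin{proof}
Take the support to be $\{0,\ldots,n\}$ with $n\leq\infty$. The functions
$$
\alpha(k)=\frac{P(k-1)}{P(k)}+I(k=n)\,,\qquad
\beta(k)=\frac{P(k+1)}{P(k)}+I(k=0)
$$
are convex and have mean $1$. For $0\leq k<n$, their covariances with $I(W>k)$
are $P(k)$ and $-P(k+1)$ respectively. By \eqref{eq:M},
$$
\frac{P(k)}{Q(k)}=M\Delta\alpha(k)\,,\qquad
\frac{P(k+1)}{Q(k)}=-M\Delta\beta(k)\,.
$$
By Lemma~\ref{lem:M}(b), the first ratio is non--decreasing and the second is
non--increasing. Since $Q(-1)=0$, and $Q(n)=0$ when $n$ is finite, this is
\eqref{eq:lr}.
\end{proof}

\section{Examples and earlier bounds}\label{sec:egs}

\subsection{Earlier bounds}

Recall that $W$ is ultra log--concave if $k!P(k)$ is log--concave. For such $W$
with $P(0)>0$, Bakry--\'Emery arguments give $R_W\leq P(1)/P(0)$
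\citep{johnson17,chenwang}. This is never smaller than the bound $\lambda$ of
\citet{dj}. The Hardy inequalities of \citet{miclo} determine $R_W$ up to a
constant factor. \citet[Proposition~12]{gk} bound the Poincar\'e constant of a
smoothed discrete log--concave law with $\sigma^2\geq4$ by a constant multiple
of $\sigma^2$. For the continuous Poincar\'e constant of i.i.d.\ sums,
\citet{johnson04} and \citet{courtade} give rates at which its ratio to the
variance tends to $1$.

\begin{example}
For $W\sim\Bin(n,p)$ and $q=1-p$ we have $\tau(k)=p(n-k)$, and
Theorem~\ref{thm:comp} gives the exact value
\begin{equation}\label{eq:bin}
R_W=\frac{p}{4n}\left((n-1)\sqrt q+\sqrt{(n-1)^2q+4n}\right)^2\,.
\end{equation}
Thus $\delta_W\to2p^2$ as $n\to\infty$. For $\Bin(100,1/2)$ we get
$R_W=25.49\ldots$, where \citet{dj} give $25\leq R_W\leq50$. The binomial
Poincar\'e inequality of \citet{hjy} concerns a different derivative. As
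$p\to1$ with $nq$ fixed, the birth--death chain behind \eqref{eq:poin} becomes,
after reflection, the queue with discouraged arrivals. Its spectrum was found
by \citet{vandoorn}, and Theorem~\ref{thm:two} shows that this solvable chain
is extremal.
\end{example}

\begin{example}
Theorem~1.2 of \citet{dj} states that
$$
d_{TV}(W,\Po(\lambda))\leq\frac{1-e^{-\lambda}}{\lambda}
\left\{|\lambda-R_W|+\sqrt{R_W\delta_W}\right\}\,.
$$
With only $R_W\leq\lambda$ available, this gave order $\sqrt p$ for
$\Bin(n,p)$. For a sum of independent indicators with means at most $p$, we
have $0\leq\lambda-R_W\leq\lambda-\sigma^2\leq p\lambda$. By
Corollary~\ref{cor:sr}(a), the right--hand side is therefore at most
$(1+\sqrt2)p$. So their inequality does yield the classical order $p$.
\end{example}

\begin{example}\label{eg:ulc}
Condition $\Po(N)$ to lie in $\{N,\ldots,N+n\}$. This law is ultra
log--concave. As $N\to\infty$ it converges, after a shift, to the uniform law
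on $\{0,\ldots,n\}$. The limit has Poincar\'e constant
$\{2-2\cos(\pi/(n+1))\}^{-1}\sim n^2/\pi^2$ and variance asymptotic to
$n^2/12$. Ultra log--concavity alone therefore allows an excess of order
$\sigma^2$.
\end{example}

\subsection{Further examples}

\begin{example}
Let $W$ be hypergeometric, counting the marked items in a sample of size $n$
from $N$ items of which $m$ are marked. Then $\tau(k)=(m-k)(n-k)/N$, so that
$\Delta\tau(k)=-(m+n-2k-1)/N$. On the support this lies in $[-1,0]$, and
Theorem~\ref{thm:comp} gives
$$
0\leq R_W-\frac{mn(N-m)(N-n)}{N^2(N-1)}<2\min\left(1,\frac{m+n}N\right)^2\,.
$$
For $m=n=N/2$, the earlier bounds $\sigma^2$ and $\lambda$ differ by a factor
close to $4$.
\end{example}

\begin{example}
Suppose that $V$ takes values in $\{0,\ldots,n\}$ and that
$$
\ep\binom Vk=\binom nk\prod_{j=1}^r(1-kt_j)\,,\qquad 0<t_j\leq1/n\,.
$$
Then $\ep(1+x)^V$ is obtained from $(1+x)^n$ by the operations
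$f\mapsto f-t_jxf'$. By an argument of Laguerre, these preserve the property of
having only negative zeros. Indeed, if $f$ has zeros $-r_i<0$, then
$xf'/f=\sum_ix/(x+r_i)$ is less than $n$ for $x\geq0$, and it cannot be a
positive real number for non--real $x$. Hence Corollary~\ref{cor:sr}(b) applies
to $V$ and to $n-V$. It follows that $\delta_W<2$ for each of these counts:
\begin{enumerate}
\item the empty urns, when $r$ balls are thrown uniformly into $n$ urns
($t_j=1/n$);
\item the colours unseen in $r$ draws from a P\'olya urn that starts with $m$
balls of each of $n$ colours ($t_j=m/(nm+j-1)$);
\item the spacings shorter than $a\leq1/n$ between $n$ uniform points on a
circle of unit length ($W=n-V$, $r=n-1$, $t_j=a$).
\end{enumerate}
\citet{dj} also treat P\'olya urns with unequal initial counts, spacings with
$a>1/n$, urns holding at least $c\geq2$ balls, and a randomly oriented cube. We
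make no claim about those cases.
\end{example}

\begin{example}
Let $b>0$ and $\nu\geq1$. The Conway--Maxwell--Poisson law
$P(k)\propto b^k/(k!)^\nu$ has ratios $k^\nu/b$ and $b/(k+1)^\nu$, both convex.
So $\delta_W<2$ by Corollary~\ref{cor:convex}, although $\lambda/\sigma^2\to\nu$
as $b\to\infty$ \citep[see][]{dg}. The same argument applies to
$P(k)\propto\binom nk^\nu b^k$.
\end{example}

\section{Translated Poisson approximation and the excess}\label{sec:pois}

In this section we assume only that $\delta=\delta_W$ is finite. We start with
the discrete form of a known bound on the Stein discrepancy \citep[see][]{cfp}.

\begin{lemma}\label{lem:disc}
$\ep[(\tau(W)-\sigma^2)^2]\leq\sigma^2\delta$.
\end{lemma}
\begin{proof}
Choose $g$ with $\Delta g(k)=\tau(k)I(k\leq N)$ on the support, and put
$T=\ep[\Delta g(W)^2]$. By \eqref{eq:stein},
$T=\cov(W,g(W))\leq\sigma\sqrt{R_WT}$. Letting $N\to\infty$ gives
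$\ep[\tau(W)^2]\leq\sigma^2R_W$. Now subtract $(\ep\tau(W))^2=\sigma^4$.
\end{proof}

Let $\theta\in[0,1/2]$ be the distance from $\lambda-\sigma^2$ to the nearest
integer.

\begin{theorem}\label{thm:quant}
We have
$$
\delta_W\geq\frac{\theta^2e^{-\sigma^2}}{27(1+\sigma^2)^4}\,.
$$
\end{theorem}
\begin{proof}
Assume that $\theta>0$. Write $a=\sigma^2$, and for $k\in\Z$ put
$$
x_k=k-\lambda+a\,,\qquad\psi_k=\sqrt{P(k)}\,,\qquad\eta_k=Q(k)-aP(k)\,.
$$
Then $|x_k|\geq\theta$. Also $|\eta_k|\leq\sqrt{a\delta}\,\psi_k$, by
Lemma~\ref{lem:disc} on the support and trivially elsewhere. By \eqref{eq:rec},
\begin{equation}\label{eq:bal}
x_k\psi_k^2+\eta_k=Q(k-1)=a\psi_{k-1}^2+\eta_{k-1}\,.
\end{equation}
Since $Q\geq0$, we have $\tau(k)-a\geq-x_k$ on the support. Therefore
\begin{equation}\label{eq:neg}
\sum_{k:\,x_k<0}x_k^2P(k)\leq a\delta\,.
\end{equation}
For $x_k>0$, \eqref{eq:bal} gives
$x_k\psi_k^2-\sqrt{a\delta}\,\psi_k\leq(\sqrt a\,\psi_{k-1}+\sqrt\delta/2)^2$,
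and hence
\begin{equation}\label{eq:step}
\psi_k\leq\sqrt{\frac a{x_k}}\,\psi_{k-1}
+\sqrt\delta\left(\frac1{2\sqrt{x_k}}+\frac{\sqrt a}{x_k}\right)\,.
\end{equation}

Let $l$ be the integer with $0<x_l<1$, so that $\theta=\min(x_l,1-x_l)$, and
put $B=2(1+a)\sqrt\delta/\theta$. By \eqref{eq:neg}, $\pr(W<l)\leq B^2$ and
$\psi_{l-1}\leq\sqrt{a\delta}/(1-x_l)$. Since
$\sqrt{x_l}(1-x_l)\geq\theta/\sqrt2$, \eqref{eq:step} yields
$$
\psi_l\leq\frac{\sqrt\delta}\theta\left(\sqrt2\,a+\frac12+\sqrt a\right)\leq B\,.
$$
For $j\geq1$ it yields $\psi_{l+j}\leq\sqrt{a/j}\,\psi_{l+j-1}+B$. Iterating,
and using the Cauchy--Schwarz inequality,
$$
\psi_{l+j}\leq B\sum_{i=0}^j\sqrt{a^i/i!}\leq B\sqrt{(j+1)e^a}\,.
$$

By Chebyshev's inequality, $\pr(W\leq\lambda+a+1)\geq3/4$. If
$l+j\leq\lambda+a+1$, then $j+1\leq2(1+a)$. Summing our bounds gives
$$
\frac34\leq B^2+4(1+a)^2e^aB^2\leq\frac{20(1+a)^4e^a\delta}{\theta^2}\,.\qedhere
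$$
\end{proof}

The exponential factor in Theorem~\ref{thm:quant} is the right one, as the next
example shows.

\begin{example}\label{eg:hyper}
For $b>0$ let $W_b$ have the hyper--Poisson law
$P(k)\propto b^k/\Gamma(k+3/2)$ on $\Z^+$ \citep{bc}. Summing the relation
$(k+\frac12)P(k)=bP(k-1)$, valid for $k\geq1$, we find
$$
\lambda=b-\frac{1-P(0)}2\,,\qquad
Q(k)=bP(k)-\frac{P(0)}2\,\pr(W_b>k)\quad(k\geq0)\,.
$$
Thus $\sigma^2=b-\lambda P(0)/2$, and $R_{W_b}\leq b$ by Lemma~\ref{lem:M}(a).
Since $P(k)\geq P(0)b^k/(k+1)!$, we have $P(0)\leq b/(e^b-1)$. So, as
$b\to\infty$,
\begin{equation}\label{eq:hyper}
\delta_{W_b}=O(b^2e^{-b})\,,\qquad\sigma^2=b+o(1)\,,\qquad
\lambda-\sigma^2\to-\tfrac12\,.
\end{equation}
\end{example}

We next estimate total variation by Stein's method for the translated Poisson
law; compare \citet{rollin}. The leading term and its constant are familiar
from the independent case \citep{bh,dp}.

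\begin{lemma}\label{lem:tv}
Let $m$ be an integer with $\mu=\lambda-m>0$. Put $Y=W-m$ and $c=\sigma^2-\mu$,
and let $Z\sim\Po(\mu)$.

(a) $d_{TV}(Y,Z)\leq3(\sigma\sqrt\delta+|c|)/\mu$.

(b) Let $H(k)=\{(k-\mu)^2-k\}/\mu^2$. If $\sigma\to\infty$ with $c$ bounded,
then, uniformly in $W$ and in $A\subseteq\Z$,
$$
\pr(Y\in A)-\pr(Z\in A)=\frac c2\,\ep[H(Z)I(Z\in A)]
+O\left(\frac{\sqrt\delta}\sigma+\frac1{\sigma^3}\right)\,.
$$
The first term on the right is largest in modulus for $A=\{k:H(k)<0\}$, where
its modulus is $(|c|+o(1))/(\sqrt{2\pi e}\,\sigma^2)$.
\end{lemma}
\begin{proof}
Define $f$ on $\{1,2,\ldots\}$ by the Chen--Stein equation
\begin{equation}\label{eq:cs}
\mu f(k+1)-kf(k)=I(k\in A)-\pr(Z\in A)\,,\qquad k\geq0\,,
\end{equation}
and set $f(k)=f(1)$ for $k\leq0$. Then $|f(1)|\leq1/\mu$, and
$|\Delta f|\leq1/\mu$ by Lemma~1.1.1 of \citet{bhj}. By \eqref{eq:stein}, the
left side of \eqref{eq:cs}, evaluated at $Y$, has mean
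$\ep[(\mu-\tau(W))\Delta f(Y)]$.

For $k<0$ the two sides of \eqref{eq:cs} differ by at most $2(\mu-k)/\mu$. By
\eqref{eq:rec},
$$
\ep[(\mu-Y)I(Y<0)]=Q(m-1)=Q(m)-\mu P(m)\leq\ep|\tau(W)-\sigma^2|+|c|P(m)\,.
$$
Lemma~\ref{lem:disc} gives $\ep|\tau(W)-\sigma^2|\leq\sigma\sqrt\delta$.
Combining these facts,
\begin{equation}\label{eq:err}
\big|\pr(Y\in A)-\pr(Z\in A)+c\,\ep\Delta f(Y)\big|
\leq\frac{3\sigma\sqrt\delta+2|c|\,\pr(Y=0)}\mu\,,
\end{equation}
and (a) follows.

For (b), write $d=d_{TV}(Y,Z)$, which is $O(\sqrt\delta/\sigma+\sigma^{-2})$ by
(a). We have $\pr(Y=0)\leq e^{-\mu}+d$ and
$$
|\ep\Delta f(Y)-\ep\Delta f(Z+1)|\leq\frac2\mu\{d+d_{TV}(Z,Z+1)\}\,,
$$
where $d_{TV}(Z,Z+1)=\max_k\pr(Z=k)=O(1/\sigma)$. Now multiply \eqref{eq:cs} by
$H(k)$ and average over $Z$. Using $\ep H(Z)=0$, $\Delta H(k)=2(k-\mu)/\mu^2$
and $\ep[Z\phi(Z)]=\mu\,\ep\phi(Z+1)$, we get
$$
\ep[H(Z)I(Z\in A)]=-\frac2\mu\,\ep[(Z-\mu)f(Z+1)]=-2\,\ep\Delta f(Z+1)\,.
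$$
Substitution in \eqref{eq:err} gives the expansion. The largest modulus of its
leading term is $|c|\,\ep|H(Z)|/4$. Finally, by the central limit theorem and
uniform integrability, $\mu\,\ep|H(Z)|\to\ep|G^2-1|=4/\sqrt{2\pi e}$, where $G$
is standard normal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
Write $L=\log(1/\eps)$.

\emph{Upper bound.} Assume that $\delta\leq\eps\max(1,\sigma^2)$, which covers
both constraints. There are three ranges of the variance.

If $\sigma^2\leq L^{-2}$, compare $W$ with the point mass at an integer nearest
to $\lambda$. Chebyshev's inequality gives $D(W)\leq4L^{-2}$.

In the other two ranges we choose $m$ in Lemma~\ref{lem:tv} so that
$|c|=\theta$. If $L^{-2}\leq\sigma^2\leq L-\sqrt L$, then
Theorem~\ref{thm:quant} gives $\theta^2\leq27L(1+L)^4e^{-\sqrt L}$. So
$\mu\geq L^{-2}/2$ for large $L$, and Lemma~\ref{lem:tv}(a) gives
$$
D(W)\leq6L^2(L\sqrt\eps+\theta)=o(1/L)\,.
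$$
If $\sigma^2\geq L-\sqrt L$, then Lemma~\ref{lem:tv}(b) and $\theta\leq1/2$
give
$$
D(W)\leq\frac{1/2+o(1)}{\sqrt{2\pi e}\,\sigma^2}+O(\sqrt\eps)
\leq\frac{1+o(1)}{\sqrt{8\pi e}\,L}\,.
$$

\emph{Lower bound.} Take $W=W_b$ with $b=L+\sqrt L$. By \eqref{eq:hyper}, it
satisfies both constraints for large $L$. We must show that every
$V\sim m+\Po(\mu')$ has
\begin{equation}\label{eq:low}
d_{TV}(W,V)\geq\frac{1-o(1)}{\sqrt{8\pi e}\,b}\,.
\end{equation}
We may assume that $d_{TV}(W,V)\leq1/b$. Lemma~\ref{lem:tv}(a), with shift $0$,
then gives $d_{TV}(V,\Po(\lambda))=O(1/b)$.

For $0\leq t\leq b^{-1/2}$, the characteristic function of $\Po(\lambda)$ has
modulus at least $e^{-1/2}$. Dividing that of $V$ by it, we obtain
$$
\exp\{imt+(\mu'-\lambda)(e^{it}-1)\}=1+O(1/b)
$$
uniformly in this range. The exponent is continuous and vanishes at $t=0$, so it
is itself $O(1/b)$. Take $t=b^{-1/2}$ and write $\mu=\lambda-m$. The real part
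shows that $\mu'-\lambda=O(1)$. The imaginary part then shows that
$\mu'-\mu=O(b^{-1/2})$. In particular $c=\sigma^2-\mu$ is bounded, and
$|c|\geq\theta=\frac12-o(1)$.

Let $A=\{k:H(k)<0\}$, as in Lemma~\ref{lem:tv}(b). This is an interval
$\{k_1,\ldots,k_2\}$ with endpoints $\mu\pm\sqrt\mu+O(1)$. For $z$ between
$\mu$ and $\mu'$,
$$
\frac d{dz}\pr(\Po(z)\in A)=\pr(\Po(z)=k_1-1)-\pr(\Po(z)=k_2)=o(b^{-1/2})\,,
$$
because both probabilities are asymptotic to $(2\pi eb)^{-1/2}$ by the local
limit theorem. Hence $\pr(V-m\in A)=\pr(Z\in A)+o(1/b)$. Now
Lemma~\ref{lem:tv}(b), applied to this $A$, gives \eqref{eq:low}.
\end{proof}

\section{Proof of Theorem \ref{thm:two}}\label{sec:proof}

We prove the following comparison with the binomial law.

\begin{theorem}\label{thm:comp}
Let $0<p\leq1$ and $q=1-p$. If $-p\leq\Delta\tau\leq0$, then
\begin{equation}\label{eq:comp}
\sqrt{R_W}-\frac p{\sqrt{R_W}}\leq\sigma-\frac{pq}\sigma\,,
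\end{equation}
and consequently $\delta_W<2p^2$. If instead $p<1$ and $\Delta\tau\leq-p$, then
\eqref{eq:comp} holds with the inequality reversed.
\end{theorem}

The first step is to show that an extremal function in \eqref{eq:poin} is
concave. We find it by iterating the covariance operator, as \citet{gs} do for
densities on the line.

\begin{lemma}\label{lem:eig}
Suppose that $W$ has finite support $\{0,\ldots,n\}$ and that $\tau$ is
non--increasing. Then there is a function $g$ such that $h=\Delta g$ is positive
and non--increasing on $\{0,\ldots,n-1\}$ and
\begin{equation}\label{eq:eig}
\cov(f(W),g(W))=R_W\sum_{k<n}P(k)h(k)\Delta f(k)\qquad\text{for every }f\,.
\end{equation}
\end{lemma}
\begin{proof}
On functions on $\{0,\ldots,n-1\}$ define $Kh=\tau\cdot Mh$. By \eqref{eq:M},
$$
\cov(f(W),g(W))=\sum_{k<n}P(k)\,\Delta f(k)\,K\Delta g(k)
$$
for all $f$ and $g$. So $K$ is self--adjoint and positive semidefinite for the
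weights $P(k)$. Its largest eigenvalue is $R_W$, since we may take
$\Delta g(n)=0$ in \eqref{eq:poin}. Its entries are positive, so by the
Perron--Frobenius theorem $R_W^{-j}K^j1$ converges to a positive $h$ with
$Kh=R_Wh$. By Lemma~\ref{lem:M}(b) and the assumption on $\tau$, each $K^j1$ is
positive and non--increasing. Hence $h$ is non--increasing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
For $0<s<1$ put
$$
y=q+ps\,,\qquad r(s)=\frac{ps}{(1-s)y}\,,\qquad
v(s)=y^2r(s)=\frac{psy}{1-s}\,.
$$
Since $1-y=p(1-s)$, we have $r(s)(1-y)=p^2s/y=p(y-q)/y$. This rearranges to
\begin{equation}\label{eq:param}
\sqrt{r(s)}-\frac p{\sqrt{r(s)}}=\sqrt{v(s)}-\frac{pq}{\sqrt{v(s)}}\,.
\end{equation}

\emph{Finite support.} Let the support be $\{0,\ldots,n\}$. If $p=1$ and
$R_W\leq1$, then \eqref{eq:comp} is trivial. Otherwise we can choose $s$ with
$r(s)=R_W$. Put
$$
u(k)=\tau(k)+p(k-\lambda)\,,
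$$
so that $\ep u(W)=\sigma^2$. We apply \eqref{eq:eig} to the function
$$
f(k)=\frac{Q(k-1)s^{k-1}-Q(k)s^k}{P(k)}
=s^{k-1}\{(1-s)u(k)+y(k-\lambda)\}\,,
$$
where the second form comes from \eqref{eq:rec}. As $Q(-1)=Q(n)=0$, the first
form shows that $\ep f(W)=0$ and, on summing by parts, that
$\cov(f(W),g(W))=\sum_{k<n}Q(k)s^kh(k)$. So \eqref{eq:eig} reads
\begin{equation}\label{eq:zero}
\sum_{k<n}P(k)h(k)s^k\left\{s^{-k}\Delta f(k)-\frac{\tau(k)}{R_W}\right\}=0\,.
\end{equation}
The second form of $f$ and the choice of $s$ give
\begin{align*}
s^{-k}\Delta f(k)&=y+(1-s)\Delta u(k)
-\frac{1-s}s\{(1-s)u(k)+y(k-\lambda)\}\,,\\
\frac{\tau(k)}{R_W}&=\frac{(1-s)y}{ps}\{u(k)-p(k-\lambda)\}\,.
\end{align*}
On subtraction the terms in $k-\lambda$ cancel. Since $p(1-s)+y=1$, the
expression in braces in \eqref{eq:zero} equals
$$
\frac{1-s}{ps}\{v(s)+ps\,\Delta u(k)-u(k)\}\,.
$$
Let $V$ have mass function proportional to $P(k)h(k)s^k$ on
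$\{0,\ldots,n-1\}$. Then \eqref{eq:zero} becomes
\begin{equation}\label{eq:key}
v(s)+ps\,\ep\Delta u(V)=\ep u(V)\,.
\end{equation}

By Lemma~\ref{lem:eig}, $h(k)s^k$ is non--increasing, so $V\leq_{lr}W$. If
$\Delta\tau\geq-p$, then $u$ is non--decreasing, and \eqref{eq:key} gives
$$
v(s)\leq\ep u(V)\leq\ep u(W)=\sigma^2\,.
$$
Together with \eqref{eq:param} this proves \eqref{eq:comp}. If
$\Delta\tau\leq-p$, then the support is necessarily finite because $\tau\geq0$.
In that case $u$ is non--increasing, and both inequalities are reversed.

\emph{Infinite support.} Let the support be $\Z^+$, with
$-p\leq\Delta\tau\leq0$. For $n>\lambda/p$ put
$\tau_n(k)=\min\{\tau(k),p(n-k)\}$. Then $-p\leq\Delta\tau_n\leq0$,
$\tau_n(0)=\lambda$ and $\tau_n(n)=0$. Define a mass function $P_n$ on
$\{0,\ldots,n\}$ by
$$
\{\tau_n(k)+k-\lambda\}P_n(k)=\tau_n(k-1)P_n(k-1)\,,\qquad1\leq k\leq n\,.
$$
Both coefficients are positive, by \eqref{eq:rec} and $pn>\lambda$. Summing
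this relation shows that $P_n$ has mean $\lambda$ and Stein kernel $\tau_n$.

We have $P_n(k)/P_n(0)=P(k)/P(0)$ for $k\leq n-\lambda/p$, and
$P_n(k)/P_n(k-1)\leq\lambda/(k-\lambda)$ for $\lambda<k\leq n$. By dominated
convergence, $P_n\to P$ and the variances converge. For eventually constant
$g$, the Poincar\'e inequalities just proved for $P_n$ pass to the limit. This
gives \eqref{eq:comp} for $W$.

\emph{The bound on the excess.} Now choose $s$ with $v(s)=\sigma^2$. By
\eqref{eq:comp} and \eqref{eq:param}, $R_W\leq r(s)$. Since $s\leq y<1$,
$$
\delta_W\leq r(s)(1-y^2)=\frac{p^2s(1+y)}y<2p^2\,.\qedhere
$$
\end{proof}

To deduce Theorem~\ref{thm:two}, take $p=1$. Then \eqref{eq:comp} reads
$\sqrt{R_W}-1/\sqrt{R_W}\leq\sigma$, that is,
$R_W\leq\Phi:=\frac14(\sigma+\sqrt{\sigma^2+4})^2$. Since
$\Phi=\sigma^2+2-1/\Phi$, this proves \eqref{eq:two}.

A $\Bin(n,p)$ variable has $\Delta\tau=-p$. It therefore satisfies
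\eqref{eq:lr} and gives equality in \eqref{eq:comp}, which is \eqref{eq:bin}.
Letting $n\to\infty$ and $p\to1$ with $npq=\sigma^2$, we obtain $R_W\to\Phi$.
Finally, $\Phi-\sigma^2\to2$ as $\sigma\to\infty$, which completes the proof.

\end{document}
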